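# MAXIMIZING NONNEGATIVE SUBMODULAR SET FUNCTIONS: CERTIFIED BOUNDS WITHOUT MONOTONICITY

Claude

*Autonomous unpublished manuscript*

We study the maximization of a nonnegative submodular function over the subsets of at most $K$ out of $n$ elements. For nondecreasing functions, Nemhauser and Wolsey used $q$-enumeration and the greedy heuristic to obtain a feasible solution and a relaxation whose values have a guaranteed ratio. We show that, for $0\le q\le K-2$, their guarantee holds up to an arbitrary $\varepsilon>0$ without monotonicity, both in constraint generation and in branch-and-bound. The method is deterministic and uses $2^{O(K)}(n/K)^{q+1}/\varepsilon$ function values. We also show that the exponential dependence on $K$ is necessary, that removing $\varepsilon$ costs another power of $n$, and that for $q=0$ the factor $1/\varepsilon$ is necessary.

## 1. Introduction

Three difficulties arise when integer programming methods for a submodular objective are applied to a function that can decrease.

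(a) *The linearization.* The marginal values at a set $S$ bound the value of $S\cup T$. Without monotonicity this is not a bound on the value of $T$, and the usual correction terms can make the inequality useless.

(b) *The starting constraints and the branching rule.* An exact algorithm is often stopped early. Its initial constraints and first branchings should therefore already bring the incumbent within a known factor of the upper bound. A single greedy run no longer does this.

(c) *The amount of computation.* One would like to know how many function values a given guarantee requires, and how much of that cost is due to the loss of monotonicity.

We address these questions for a cardinality constraint. An example is the quadratic 0–1 program

$$\max\Big\{\sum_{i\ne j}c_{ij}\,y_i(1-y_j):\ \sum_{j}y_j\le K,\ y\in\{0,1\}^n\Big\},\qquad c_{ij}\ge0,$$

which asks for at most $K$ vertices of a digraph with the largest outgoing capacity. As a function on the subsets of $N=\{1,\dots,n\}$, the objective is nonnegative and *submodular*:

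$$z(S)+z(T)\ge z(S\cup T)+z(S\cap T)\qquad\text{for all }S,T\subseteq N .$$

In general it is not nondecreasing. Our problem, for $2\le K\le n$, is

$$Z=\max\{z(S):S\subseteq N,\ |S|\le K\},\qquad z\text{ submodular and nonnegative}.\tag{1.1}$$

We exclude the trivial case $z\equiv0$.

For $0\le q\le K-1$ let

$$\alpha_q=1-\Big(\frac{K-q}{K}\Big)\Big(\frac{K-q-1}{K-q}\Big)^{K-q}.$$

Suppose that $z$ is nondecreasing and $z(\emptyset)=0$. Nemhauser and Wolsey [10, Theorem 2] complete every $q$-element set greedily and use the sets met along the way to write an integer programming relaxation. They prove that the best completion $Z^{G(q)}$ and the value $\eta^{G(q)}$ of the relaxation satisfy

$$Z^{G(q)}/\eta^{G(q)}\ge\alpha_q.\tag{1.2}$$

For fixed $K$ this takes $O(n^q)$ constraints and $O(n^{q+1})$ values of $z$, and any larger guarantee takes $\Omega(n^{q+2})$ values [9]. They also give a branch-and-bound version. For functions that can decrease, they point to a weaker guarantee from [11]. Further upper bounds for nondecreasing functions appear in [1, 3].

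Work on (1.1) has mostly compared a heuristic solution with the unknown value $Z$. If the number of function values is polynomial in $n$ and $K$, no guarantee above $0.478$ is possible [12]; see [5] for stronger hardness results. More can be done when the cost may be exponential in $K$. Rubinstein and Zhao [13] obtained $0.539$. The closest result to ours is due to Nematollahi, Vladu and Zhao [8], whose randomized algorithm obtains, for any matroid of rank $K$, the ratio

$$1-1/e-\varepsilon\quad\text{in time}\quad n\cdot2^{\tilde O(K/\mathrm{poly}(\varepsilon))}.\tag{1.3}$$

This ratio is extended to intersections of matroids in [14].

Here we extend the certified bound (1.2) to problem (1.1). Let $0\le q\le K-2$ and $0<\varepsilon\le1/2$. From $c^K(n/K)^{q+1}/\varepsilon$ values of $z$, where $c$ is an absolute constant, we construct deterministically a solution of value $\zeta$ and a relaxation of value $\eta^*$ with

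$$\zeta/\eta^*\ge\alpha_q-\varepsilon.\tag{1.4}$$

For the cardinality constraint this improves on (1.3) in three further respects. The comparison is with an explicit upper bound. The accuracy $\varepsilon$ leaves the exponent, which becomes linear in $K$. Finally, the limiting ratio is the best possible for every $K$ and $q$. It exceeds by at least $1/(2eK)$ the ratio $1-(K-q)/(eK)$ that (1.3) approaches when combined with $q$-enumeration. In particular, $2^{O(K)}n$ values suffice for a certified ratio strictly above $1-1/e$. Unlike [8, 14], we do not treat matroids.

Some of our tools are known. Greedy runs on disjoint sets of elements are used in [6, 7, 13]. Guessing the optimal elements that lie in a small candidate set is used in [8, 13, 14], and [13] combines the two devices. We add a family of linear inequalities built from disjoint runs, and a rule that reduces the number of runs as the guessed elements gain value.

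Section 2 introduces the inequalities. Section 3 selects an initial set of them and proves (1.4). Section 4 obtains the same guarantee from linear programming bounds in a branch-and-bound tree. Section 5 gives lower bounds on the number of function values. An example in the Appendix shows why the earlier inequalities do not suffice.

## 2. Linearization of nonnegative submodular functions

Let $\rho_j(S)=z(S\cup\{j\})-z(S)$, so that $\rho_j(S)=0$ for $j\in S$. Submodularity means that $\rho_j(S)\ge\rho_j(T)$ whenever $S\subseteq T$ and $j\notin T$. Write $y^T$ for the characteristic vector of $T$, and put

$$\ell_A(y)=z(A)+\sum_{j\in N-A}\rho_j(A)y_j,\qquad \pi_C(y)=-\sum_{j\in C}\rho_j(N-\{j\})(1-y_j).$$

Adding elements one at a time gives

$$z(A\cup T)\le\ell_A(y^T),\qquad z(T)\le z(C\cup T)+\pi_C(y^T).\tag{2.1}$$

An inequality in $(\eta,y)$ is *valid* if it holds at $(z(T),y^T)$ for every $T\subseteq N$. By (2.1), the inequality

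$$\eta\le\ell_C(y)+\pi_C(y)\tag{2.2}$$

of [10, Section 5] is valid.

Sets $A_1,\dots,A_L$, with $L\ge2$, form a *sunflower with core* $C$ if $A_i\cap A_h=C$ for all $i\ne h$. Some of the sets may equal $C$.

**Lemma 1.** *If $z$ is nonnegative and submodular and $A_1,\dots,A_L$ is a sunflower with core $C$, then the following inequality is valid:*

$$\eta\le\frac1{L-1}\sum_{i=1}^L\ell_{A_i}(y)+\pi_C(y).\tag{2.3}$$

**Proof.** Fix $T$ and let $W_i=T\cup A_1\cup\dots\cup A_i$. For $i\ge2$ we have $W_{i-1}\cap(A_i\cup T)=C\cup T$, and hence

$$z(W_{i-1})+z(A_i\cup T)\ge z(W_i)+z(C\cup T).$$

Summing over $i$ and using $z(W_L)\ge0$ gives

$$\sum_{i=1}^Lz(A_i\cup T)\ge(L-1)\,z(C\cup T).\tag{2.4}$$

Now apply both parts of (2.1). ∎

The averaging inequality (2.4) is well known; see [2, 4]. The useful feature of (2.3) is that only the elements of the core carry a correction term. We call $C$ the *core* of (2.2) or (2.3).

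Let $\Pi=\{y\in[0,1]^N:\sum_jy_j\le K\}$. Any nonempty list $\mathcal L$ of these inequalities gives a relaxation of (1.1):

$$\eta^*=\max\{\eta:\ (\eta,y)\text{ satisfies }\mathcal L,\ y\in\Pi\cap\{0,1\}^N\}\ \ge Z.\tag{2.5}$$

## 3. A constraint generation algorithm

At $y=y^C$, inequality (2.2) reads $\eta\le z(C)$. Thus, as in [10], we can solve (1.1) by repeatedly solving (2.5) and adding (2.2) for the solution found. Our concern is the initial list.

Fix $0\le q\le K-2$ and $0<\varepsilon\le1/2$. The algorithm processes *seeds* $(S,s)$, where $S$ is a feasible set and $s$ is a nonnegative integer. In the analysis, $s$ measures the value gained beyond the first $q$ elements. It determines a number $L_s$ of greedy runs and a batch size $m_s$:

$$L_0=\lceil1/\varepsilon\rceil,\qquad L_s=\lceil96K/s\rceil\quad(s\ge1),\qquad m_s=1+\lfloor s/24\rfloor .$$

**Algorithm 1**

*Initialization.* For every $C$ with $|C|\le q$, record $C$ as a solution and put (2.2) in $\mathcal L$. Create the seed $(S,0)$ for every $S$ with $|S|=q$.

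*Processing a seed $(S,s)$.* Set $k=K-|S|$ and $P=\emptyset$.

*Step 1.* For $i=1,\dots,L_s$ do the following.

(i) Starting from $H^0=S$, make $k$ greedy steps. Step $t$ adds to $H^t$ an element of $N-H^t-P$ with largest marginal value. It adds nothing if none of these elements has positive marginal value. Call the result $H^{t+1}$, and let $r_t=z(H^{t+1})-z(H^t)\ge0$. Record $H^k$.

(ii) Let $A_i$ be a set $H^t$, $0\le t<k$, that minimizes $z(H^t)+kr_t$. If $k=0$, let $A_i=S$. Add the elements of $A_i-S$ to $P$.

The final set $P$ is the *pool* of the seed.

*Step 2.* For every $B\subseteq P$ with $|B|<m_s$ and $|B|\le k$, put in $\mathcal L$ the inequality (2.3) of the sunflower $A_1\cup B,\dots,A_{L_s}\cup B$. Its core is $S\cup B$.

*Step 3.* For every nonempty $B\subseteq P$ with $|B|\le\min(m_s,k)$, record $S\cup B$. If $s+m_s\le6K$, also create the seed $(S\cup B,\,s+m_s)$.

*Output.* When all seeds have been processed, return $\mathcal L$ and a best recorded solution. Let $\zeta$ be its value.

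**Theorem 1.** *Let $z$ be nonnegative and submodular, $0\le q\le K-2$ and $0<\varepsilon\le1/2$. The output of Algorithm 1 satisfies*

$$\frac{\zeta}{\eta^*}\ge1-\Big(\frac{K-q}{K}\Big)\Big(\frac{K-q-1}{K-q}\Big)^{K-q}-\varepsilon .$$

*For an absolute constant $c$, the algorithm writes at most $c^K(n/K)^q/\varepsilon$ inequalities and uses at most $c^K(n/K)^{q+1}/\varepsilon$ values of $z$.*

The proof uses three lemmas. Put

$$d=K-q\ge2,\qquad\beta=(1-1/d)^d\ge1/4,\qquad\theta=1/(8K).$$

We have $\zeta>0$, since otherwise $z$ would vanish on the empty set and all singletons, and hence everywhere. For the analysis, scale $z$ so that

$$\zeta=\alpha_q-\varepsilon=1-\beta d/K-\varepsilon.\tag{3.1}$$

We must then prove that $\eta^*\le1$. The first lemma is the greedy estimate of [10, 11].

**Lemma 2.** *For each set $A_i$ of a seed $(S,s)$ there is a number $r\ge0$ such that $\rho_j(A_i)\le r$ for all $j\notin P$, and*

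$$z(A_i)+kr\le\frac{\zeta-\beta z(S)}{1-\beta}.$$

**Proof.** If $k=0$, any large $r$ will do, because $z(S)\le\zeta$. Otherwise let $r=r_t$, where $t$ is the index chosen in Step 1(ii). Elements outside $P\cup A_i$ were available at step $t$, which gives the first assertion.

Let $u=z(A_i)+kr\ge z(S)$. By the choice of $A_i$, every step $t$ of the run has $r_t\ge(u-z(H^t))/k$. Equivalently,

$$u-z(H^{t+1})\le(1-1/k)(u-z(H^t)).$$

Since $k\le d$, it follows that

$$u-\zeta\le u-z(H^k)\le(1-1/k)^k(u-z(S))\le\beta(u-z(S)).$$

Solving for $u$ completes the proof. ∎

Call a seed $(S,s)$ *good* if $z(S)\ge q/K+s\theta$. Since $\zeta\le1-d/(4K)$, for any set $S$ we have

$$q/K+s\theta\le z(S)\le\zeta\quad\Longrightarrow\quad s\le6d.\tag{3.2}$$

A *state* is a triple $(S,s,B)$ with the following properties:

- $(S,s)$ is a good seed created by the algorithm, $B$ is a subset of its pool $P$, and $|S\cup B|\le K$;
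- the elements of $B$ can be added to $S$ in an order in which each increases $z$ by more than $\theta$;
- $z(S\cup B)-z(S)<m_s\theta$.

The last two properties imply $|B|<m_s$. Hence Step 2 writes an inequality for every state. The *core* of the state is $C=S\cup B$, and its *critical set* is

$$J=\{j\in P:\rho_j(C)>\theta\}.$$

Note that $J\cap C=\emptyset$, and that every good seed gives a state $(S,s,\emptyset)$.

**Lemma 3.** *Consider a state with core $C$ and critical set $J$. Let $y\in\Pi$ be equal to $1$ on $C$ and to $0$ on $J$. Then the right-hand side of the inequality of the state is at most $1$ at $y$.*

**Proof.** If $m_s=1$, then $B=\emptyset$. If $m_s\ge2$, then $s\ge24$ and $m_s\le s/12$. In either case

$$z(C)-z(S)\le s\theta/12.$$

By submodularity and the ordering of $B$, every $B'\subseteq B$ has $z(S\cup B')\ge z(S)$. Therefore, for each $i$,

$$z(A_i\cup B)-z(A_i)\le z(C)-z(A_i\cap C)\le s\theta/12.$$

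Take $r$ from Lemma 2, and consider $j\notin A_i\cup B$ with $y_j>0$. If $j\notin P$, then $\rho_j(A_i\cup B)\le\rho_j(A_i)\le r$. If $j\in P$, then $j\notin J$, so $\rho_j(A_i\cup B)\le\rho_j(C)\le\theta$. These $y_j$ sum to at most $k\le d$, and $z(A_i)\le\zeta$. Hence

$$\ell_{A_i\cup B}(y)\le\frac{s\theta}{12}+\max\{z(A_i)+kr,\ \zeta+d\theta\}.\tag{3.3}$$

The seed is good, so Lemma 2 and (3.1) give

$$z(A_i)+kr\le1-\frac{\varepsilon+\beta s\theta}{1-\beta}\le1-\varepsilon-\frac{s\theta}3 .$$

From (3.1), $\beta\ge1/4$ and (3.2) we get

$$\zeta+d\theta\le1-\varepsilon-d\theta\le1-\varepsilon-\frac{s\theta}6 .$$

Substituting in (3.3),

$$\ell_{A_i\cup B}(y)\le1-\varepsilon-\frac{s}{96K}\le1-\frac1{L_s}.$$

Sum over $i$, divide by $L_s-1$, and use $\pi_C(y)=0$. ∎

**Lemma 4.** *If a state has core $C$ with $|C|<K$, and $j$ is in its critical set, then $C\cup\{j\}$ is the core of a state.*

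**Proof.** Let the state be $(S,s,B)$ and put $B'=B\cup\{j\}$, so that $|B'|\le m_s$. If $z(S\cup B')-z(S)<m_s\theta$, then $(S,s,B')$ is a state.

Otherwise $z(S\cup B')\ge q/K+(s+m_s)\theta$. Step 3 records $S\cup B'$, so (3.2) gives $s+m_s\le6K$. The seed $(S\cup B',s+m_s)$ is therefore created. It is good, and $(S\cup B',s+m_s,\emptyset)$ is a state. ∎

**Proof of Theorem 1.** *The guarantee.* Let $|T|\le K$. We find an inequality of $\mathcal L$ whose right-hand side at $y^T$ is at most $1$. If $|T|\le q$, then (2.2) with $C=T$ has right-hand side $z(T)\le\zeta\le1$.

Otherwise choose $q$ elements of $T$ one at a time, each with largest marginal value, whatever its sign. Call the resulting set $S$. If $q\ge1$ and $j\in T-S$, then $\rho_j(S)$ is at most each of the $q$ increments, and hence at most $z(S)/q$. Thus

$$\ell_S(y^T)+\pi_S(y^T)\le z(S)+\frac dq\,z(S)=\frac Kq\,z(S).\tag{3.4}$$

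This settles the case $z(S)<q/K$, which cannot occur when $q=0$.

In the remaining case $(S,0)$ is good, so some state has its core inside $T$. Take such a state with a largest core. By Lemma 4 its critical set is disjoint from $T$. Lemma 3 then applies to $y^T$.

*The counts.* The initialization treats $\sum_{i\le q}\binom ni\le e^K(n/K)^q$ sets. A seed with $s=0$ writes one inequality, uses $O(Kn/\varepsilon)$ values, and creates at most $2K/\varepsilon$ seeds, each with $s=1$.

Now let $1\le s\le6K$ and $m=m_s$. Then $L_s\le102K/s$, so the pool has at most $p=102K^2/s$ elements. Also $s/24\le m\le s\le p$. The number of subsets of the pool with at most $m$ elements is therefore at most

$$\Big(\frac{ep}m\Big)^m\le\Big(\frac{82K}s\Big)^{2m}\le\prod_{t=s}^{s+m-1}\Big(\frac{164K}t\Big)^2.\tag{3.5}$$

The descendants of a seed with $s=1$ follow the fixed sequence $s\mapsto s+m_s$, for at most $6K$ generations. The index ranges in (3.5) for different generations are disjoint subsets of $\{1,\dots,7K\}$. In any one generation, the number of pairs consisting of a descendant and such a subset of its pool is thus at most

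$$\prod_{t=1}^{7K}\Big(\frac{164K}t\Big)^2\le\Big(\frac{164e}7\Big)^{14K}\le2^{84K}.$$

Each pair accounts for at most one inequality. It accounts for $O(K^2n)$ values if Step 1 is charged to the empty subset. The terms $\pi_C$ need $n+1$ further values in all. Multiplying these bounds gives both counts. ∎

**Corollary 1.** *For nonnegative submodular $z$, a deterministic algorithm using $2^{O(K)}n$ values finds a solution of (1.1) and $2^{O(K)}$ valid inequalities with $\zeta/\eta^*>1-1/e$. It runs in polynomial time when $K=O(\log n)$.*

**Proof.** Comparing the power series of the logarithms gives $(1-1/K)^K\le e^{-1}(1-1/(2K))$. Take $q=0$ and $\varepsilon=1/(6K)<1/(2eK)$. Algorithm 1 does not solve (2.5), so its running time is $2^{O(K)}$ times a polynomial in $n$. ∎

**Corollary 2.** *Suppose that exactly $K$ elements must be chosen and that $n\ge2K$. Then Theorem 1 holds with the guarantee $\alpha_q-\varepsilon-2K/n$.*

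**Proof.** If the best recorded set $C$ has fewer than $K$ elements, extend it to $L=\lfloor n/K\rfloor$ sets of size $K$ that form a sunflower with core $C$. By (2.4) with $T=\emptyset$, one of them has value at least $(1-1/L)\zeta\ge(1-2K/n)\zeta$. The number $\eta^*$ remains an upper bound. ∎

## 4. A branch-and-bound algorithm

Lemma 3 allows fractional $y$, so the integer program (2.5) can be replaced by linear programs.

A *subproblem* $(C,F)$ fixes $y_j=1$ on $C$ and $y_j=0$ on $F$. The other elements are *free*. To *branch* on a list $j_1,\dots,j_p$ of free elements is to create the subproblems

$$(C\cup\{j_t\},\ F\cup\{j_1,\dots,j_{t-1}\}),\qquad t=1,\dots,p,$$

together with the *remainder* $(C,\ F\cup\{j_1,\dots,j_p\})$. These partition the feasible sets of $(C,F)$. A remainder is always a leaf.

**Algorithm 2**

*Initialization.* Run Algorithm 1 and scale $z$ as in (3.1). Start from the subproblem $(\emptyset,\emptyset)$.

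*Processing a subproblem $(C,F)$ that is not a remainder.*

*Step 1.* If $|C|<q$, branch on all free elements in order of nonincreasing $\rho_j(C)$. This is the rule of [10].

*Step 2.* If $|C|=q$ and $z(C)<q/K$, make the subproblem a leaf. If $|C|=q$ and $z(C)\ge q/K$, give it the state $(C,0,\emptyset)$.

*Step 3.* Suppose that the subproblem has a state, with critical set $J$. If $|C|=K$, make it a leaf. Otherwise branch on $J-F$ in any order, and give each new subproblem other than the remainder the state supplied by Lemma 4.

At each leaf, maximize $\eta$ subject to $\mathcal L$, $y\in\Pi$ and the fixed variables. Let $\bar Z$ be the largest of these linear programming bounds, so that $\bar Z\ge Z$.

**Theorem 2.** *Under the hypotheses of Theorem 1, the tree of Algorithm 2 has at most $2c^K(n/K)^q/\varepsilon$ nodes, and*

$$\zeta/\bar Z\ge\alpha_q-\varepsilon .$$

*One inequality of $\mathcal L$ per leaf suffices for this bound.*

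**Proof.** At a remainder from Step 1 all variables are fixed, and (2.2) gives $\eta\le z(C)\le1$.

At a leaf from Step 2 we have $q\ge1$. Each free element $j$ came after the chosen element in each of the $q$ lists, so $\rho_j(C)\le z(C)/q$. The calculation (3.4) applies to fractional $y$ as well, and gives $\eta<1$.

At a leaf from Step 3, every admissible $y$ vanishes on $J$. This holds either because $J$ has been fixed to zero or because $|C|=K$. Lemma 3 gives $\eta\le1$.

It remains to count the nodes. Two distinct nodes that are not remainders have different sets $C$. If one descends from the other, the sizes differ. Otherwise some element is fixed to $1$ in one and to $0$ in the other. Each such $C$ is the core of an inequality of $\mathcal L$, and each node creates at most one remainder. The tree therefore has at most $2|\mathcal L|$ nodes. ∎

## 5. Lower bounds on the number of function values

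We now allow adaptive and randomized algorithms, and do not ask them for an upper bound. Let $Q(\gamma)$ be the least number of values of $z$ that suffices, on every instance of (1.1) with given $n$ and $K$, to return a feasible set of value at least $\gamma Z$ with probability at least $1/2$.

**Theorem 3.** (a) *If $0\le q\le K-2$ and $n\ge3K^2$, then*

$$Q\Big(\alpha_q-\frac1{2n}\Big)\ge\frac{(n/K)^{q+2}}{2\cdot8^K}-1 .$$

(b) *If $\lambda$ is an integer with $3K^2\le\lambda\le n/2$, then*

$$Q\Big(\alpha_0-\frac1{2100\lambda}\Big)\ge\frac{n\lambda}{200K^4}-1 .$$

(c) *There is an absolute constant $\kappa>0$ such that $Q(0.6)\ge e^{\kappa K}$ for all sufficiently large $K$ and all $n\ge K$.*

Part (c) is a direct consequence of [4]. For (a) and (b) we perturb a nondecreasing function of the kind introduced in [9]. We construct that function first.

Let $d=K-q\ge2$ and $b=1-1/d$. Define $G$ on the nonnegative integers by

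$$G(t)=\begin{cases}1-t/K,&t\le q,\\ (d/K)\,b^{\,t-q},&q\le t\le K,\\ b^d\max(K+d-t,0)/K,&t\ge K.\end{cases}$$

The successive decrements of $G$ are $1/K$, then $b^{t-q}/K$, then $b^d/K$, and finally $0$. So $G$ is nonincreasing and convex. Moreover $G(K)=1-\alpha_q$, $G(t)=0$ for $t\ge2K$, and

$$G(t+1)\le b\,G(t)\qquad(t\ge q).\tag{5.1}$$

Given a $K$-element set $O$, write $i=|S\cap O|$ and $h=|S-O|$, and put

$$f_O(S)=\begin{cases}1-G(i+h),&i\le q+1,\\[2pt] 1-\dfrac{K-i}{d-1}\,G(q+1+h),&i\ge q+1.\end{cases}$$

**Lemma 5.** *The function $f_O$ is nondecreasing and submodular, with $f_O(O)=1$. If $|S\cap O|\le q+1$ or $|S|\ge3K$, then $f_O(S)=1-G(|S|)$. For all $S$,*

$$f_O(S)\ge\min\{1,\ |S|/(3K^2)\}.\tag{5.2}$$

**Proof.** An element of $O-S$ has marginal value $G(i+h)-G(i+h+1)$ when $i\le q$, and $G(q+1+h)/(d-1)$ when $i\ge q+1$. This is nonnegative and nonincreasing in $h$. It is nonincreasing in $i$ by convexity, and by (5.1) at the passage from $q$ to $q+1$. An element outside $O\cup S$ has a nonnegative marginal value that is nonincreasing in $h$, again by convexity. These facts cover all three kinds of pairs of elements, so $f_O$ is submodular.

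If $|S|\ge3K$, then $h\ge2K$ and $f_O(S)=1=1-G(|S|)$. Every nonempty set has value at least $1-G(1)=1/K$, and $f_O(\emptyset)=0$. This gives (5.2). The other assertions are immediate from the definition. ∎

**Proof of Theorem 3.** Parts (a) and (b) use the standard hiding argument. We choose $O$ at random, define an instance $z_O$, and say when a set *exposes* $O$. We then check three facts:

- each fixed set exposes $O$ with probability at most $p$;
- on sets that do not expose $O$, the function $z_O$ agrees with a function $z_0$ that does not depend on $O$;
- every feasible set that does not expose $O$ has value less than $\gamma z_O(O)$.

Fix the random choices of an algorithm and run it on $z_0$ for at most $Q$ evaluations. Unless one of the evaluated sets or the output exposes $O$, the run on $z_O$ is identical and fails. Hence $(Q(\gamma)+1)p\ge1/2$.

(a) Choose $O$ uniformly among the $K$-element sets, and let

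$$z_O(S)=f_O(S)-|S|/n .$$

This function is submodular, and it is nonnegative by (5.2). Say that $S$ exposes $O$ if $|S|<3K$ and $|S\cap O|\ge q+2$. Then we may take $p=8^K(K/n)^{q+2}$ and $z_0(S)=1-G(|S|)-|S|/n$.

The first $K$ decrements of $G$ are at least $b^{d-1}/K\ge1/(eK)\ge1/n$. So $z_0(S)\le\alpha_q-K/n$ for every feasible $S$. Since $(1-\alpha_q)K=db^d\ge1/2$,

$$\frac{z_0(S)}{z_O(O)}\le\frac{\alpha_q-K/n}{1-K/n}=\alpha_q-\frac{(1-\alpha_q)K}{n-K}<\alpha_q-\frac1{2n}.$$

(b) Take $q=0$, and split $N$ into sets $X$ and $Y$ with $|X|=\lambda$. Choose $o\in X$ and a $(K-1)$-element set $M\subseteq Y$ uniformly and independently, and let $O=\{o\}\cup M$. With $R=S\cap Y$ and $a=(9K+1)/10$, define

$$w(S)=\begin{cases}\min\{|R|,\,10K\},&S\cap X=\emptyset,\\ a+\min\{K-1,\ |R|/10\},&S\cap X=\{x\},\ x\ne o,\\ a+\min\{K-1,\ |R\cap M|+|R-M|/10\},&S\cap X=\{o\},\\ 10K(3-2|S\cap X|),&|S\cap X|\ge2.\end{cases}$$

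We verify the submodular inequality for the addition of two elements to $S$.

- *Both in $Y$.* For fixed $S\cap X$, the function $w$ is a constant plus a truncated nonnegative additive function, and so is submodular.
- *One in $X$ and one in $Y$.* When $S\cap X=\emptyset$, an element of $Y-S$ has marginal value $1$ if $|R|<10K$, and $0$ otherwise. When $|S\cap X|=1$, its marginal value lies in $[0,1]$ and is $0$ if $|R|\ge10K$. When $|S\cap X|\ge2$, it is $0$. Thus it does not increase as $S\cap X$ grows.
- *Both in $X$.* For $|S\cap X|=0,1,2,3$, the value of $w$ lies in $[0,10K]$, lies in $[0,2K]$, equals $-10K$, and equals $-30K$, respectively. From $|S\cap X|=2$ onward it is affine. The required inequalities follow.

Put $\delta=1/(20K\lambda)$ and $z_O=f_O+\delta w$. Since $\delta w(S)\ge-|S\cap X|/\lambda$, inequality (5.2) shows that $z_O\ge0$.

Say that $S$ exposes $O$ if $|S|\le10K$ and $|S\cap O|\ge2$. On all other sets $f_O(S)=1-G(|S|)$, and the third line in the definition of $w$ agrees with the second. So on those sets $z_O$ agrees with a fixed function. A given pair of elements lies in $O$ with probability at most $K^2/(\lambda|Y|)\le2K^2/(\lambda n)$. We may therefore take $p=100K^4/(\lambda n)$.

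A feasible set $S$ that does not expose $O$ has $f_O(S)\le\alpha_0$ and $w(S)\le K$. On the other hand, $w(O)=W:=(19K-9)/10<2K$. We have $\alpha_0W-K\ge K/100$. For $K=2$ this follows from $\alpha_0=3/4$, and for $K\ge3$ from $\alpha_0>0.632$ and $W\ge1.6K$. Hence

$$\frac{z_O(S)}{z_O(O)}\le\frac{\alpha_0+\delta K}{1+\delta W}\le\alpha_0-\frac{\delta K/100}{1+2\delta K}<\alpha_0-\frac1{2100\lambda}.$$

(c) Feige, Mirrokni and Vondrák [4] prove the following. For every fixed $\tau>0$, an algorithm for unconstrained maximization of nonnegative submodular functions on $K$ elements needs $e^{\Omega(K)}$ values to guarantee an expected ratio of $1/2+\tau$. Such a problem becomes an instance of (1.1) when we add $n-K$ elements that do not affect the function. The best of ten independent runs of an algorithm attaining $Q(0.6)$ has expected ratio above $0.59$. The claim follows. ∎

For fixed $K$, these results determine the exponent of $n$ at every guarantee in $[\alpha_0,1)$.

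**Corollary 3.** *Fix $K$, an integer $q$ with $1\le q\le K-1$, and a number $\gamma$ with $\alpha_{q-1}\le\gamma<\alpha_q$. Then $Q(\gamma)=\Theta(n^{q+1})$. This many values also suffice for a deterministic algorithm to obtain $\zeta/\eta^*\ge\gamma$.*

**Proof.** The lower bound is Theorem 3(a) with $q-1$ in place of $q$. For $q\le K-2$, the upper bound is Theorem 1 with $\varepsilon=\alpha_q-\gamma$. For $q=K-1$, evaluate every feasible set and write (2.2) for every $C$ with $|C|\le K-1$. For a set $T$ of size $K$, also write the valid inequality
$$\eta\le z(T)+\sum_{j\notin T}\max\{\rho_j(\emptyset),0\}\,y_j+\pi_T(y),$$
which is a weakening of (2.2) and needs no new values. This list gives $\zeta=\eta^*=Z$ from $O(n^K)$ values. ∎

For nondecreasing functions, the corresponding range is $\alpha_{q-1}<\gamma\le\alpha_q$ [9, 10]. The two classes of functions therefore have the same thresholds. At a threshold $\alpha_q<1$ itself, the loss of monotonicity costs exactly one power of $n$.

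## 6. Conclusion

For a cardinality constraint, nonnegativity can replace monotonicity in the guarantees of Nemhauser and Wolsey. The price is a loss of $\varepsilon$ in the ratio and a factor $2^{O(K)}/\varepsilon$ in the number of function values. Neither the loss nor the exponential dependence on $K$ can be avoided in general. In particular, polynomially many values give the ratio $1-1/e$ when $K=O(\log n)$, and do not give even $0.6$ when $K/\log n\to\infty$.

For $q=0$ and fixed $K$, Theorems 1 and 3(b) show that the guarantee $\alpha_0-\varepsilon$ takes $\Theta(n/\varepsilon)$ values for all sufficiently small $\varepsilon\ge1/n$. We have not determined the best dependence on $\varepsilon$ for $q\ge1$. The constant $c$ given by our count is very large, and we make no claim about the practical speed of the algorithms.

## Appendix

We show that the explicit inequalities of [10, Section 5] cannot replace (2.3) in Theorem 1. They are (2.2) and

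$$\eta\le z(C)+\sum_{j\in N-C}\rho_j(\emptyset)y_j-\sum_{j\in C}\rho_j(C-\{j\})(1-y_j).\tag{A.1}$$

Fix $K$ and $q$ with $2q<K$, and let $n$ be large. Let $z(S)=\varphi(|S|)$, where

$$\varphi(t)=\min\{t,q+1\}+\frac{t(2n-t)}{2nK}\quad(t<n),\qquad\varphi(n)=0 .$$

The function $\varphi$ is concave and nonnegative, so $z$ is an instance of (1.1). Its optimal value satisfies $Z\le q+2$.

Take any list of $O(n^q)$ sets $C$ and write both inequalities for each. With probability tending to $1$, a uniformly random $K$-element set $T$ has the following two properties:

- it contains no listed set with more than $q$ elements;
- it meets each listed set of size at most $2K\sqrt n$ in at most $2q$ elements.

Indeed, the failure probabilities for one listed set are $O(n^{-q-1})$ and $O(n^{-q-1/2})$. Fix such a set $T$ and evaluate the right-hand sides at $y^T$.

Consider (2.2). If $C\subseteq T$, then $|C|\le q$ and $\ell_C(y^T)\ge K$. Otherwise $\ell_C(y^T)\ge0$ by (2.1), and $\pi_C(y^T)\ge\varphi(n-1)\ge K$.

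Consider (A.1), and let $t=|C|$. For $t=n$ the right-hand side is $(n-K)\varphi(n-1)\ge K$, and for $t=0$ it is at least $K$. For $0<t<n$ it is at least

$$|T-C|+\varphi(t)-t\big(\varphi(t)-\varphi(t-1)\big)\ge|T-C|+\frac{t(t-1)}{2nK}.$$

The first term on the right is at least $K-2q$ when $t\le2K\sqrt n$. The second is at least $K$ when $t>2K\sqrt n$.

The relaxation therefore has value at least $K-2q$. The ratio of lower to upper bound is at most $(q+2)/(K-2q)$, which tends to $0$ as $K$ grows with $q$ fixed.
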